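# The Communication Threshold for Dimension-Free Convex Optimization with Proxy Oracles

Claude

*Autonomous unpublished manuscript*

**Abstract.** A proxy oracle sees the gradients of a convex loss at points chosen by an optimizer and reports back over a constrained channel. We ask how many bits it must send in total for the optimizer to run in time independent of the dimension $d$. For Lipschitz losses, excess risk $\alpha$ and $d\gtrsim1/\alpha^2$, the answer is $\Theta(d/\alpha)$. With $O(d/\alpha)$ bits, a proxy that remembers a few vectors supports the optimal $O(1/\alpha^2)$ gradient evaluations, at a cost of $O(\alpha)$ bits per coordinate of each gradient. With a sufficiently small constant times $d/\alpha$ bits, $\Omega(d)$ evaluations are necessary, whatever the proxy remembers or computes. For $\beta$-smooth losses the threshold is $\Theta(d\min\{1/\alpha,\sqrt{\beta/\alpha}\}+d\log(1/\alpha))$. The lower bound charges at most $d$ for any one message, and its first term holds even for estimating the optimal value. It therefore gives nearly tight bounds for minimizing a smooth loss with a private oracle, and a separation between private oracles and general private algorithms that grows with the dimension.

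## 1 Introduction

Empirical risk minimization and stochastic convex optimization both ask for an approximate minimizer of a convex $L$-Lipschitz loss $\mathcal L$ over a set $\mathcal W\subset\mathbb R^d$ of radius $B$. The subgradient method reaches excess risk $\alpha$ after $O(B^2L^2/\alpha^2)$ oracle calls, which is optimal in high dimension [NY83]. For $\beta$-smooth losses, acceleration needs $O(B\sqrt{\beta/\alpha})$ calls [Nes83]. Neither bound depends on $d$. In informal statements we set $B=L=1$.

Menart and Nikolov [MN25] study these problems when the optimizer cannot see the gradients. It sends its queries to a cooperative *proxy oracle*, which evaluates them and replies through a private or information limited channel. For replies of capacity $\Gamma$, they state a running time lower bound of $\Omega(\min\{d/(\alpha^2\Gamma),\,d/\log(1/\alpha)\})$. They interpret it as saying that each of $1/\alpha^2$ gradients must be used in full.

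Sending those gradients takes about $d/\alpha^2$ bits, whereas the solution itself fits in $O(d\log(1/\alpha))$ bits. A bound on gradient evaluations does not decide between these two totals, since one reply can summarize many gradients. This suggests the following question.

> How many bits must a proxy oracle send, over the whole run, for the number of queries to be independent of the dimension?

**Proxy oracles with memory.** We let the proxy remember everything it has seen. This covers compression with error feedback [SFD+14]. It also makes little difference to the question: a memoryless proxy can be shown all earlier points again in every batch, which changes neither the communication nor the number of distinct queries. The essential restriction is that the proxy does not choose the query points. To learn the gradient at a useful point, it must spend bits to lead the optimizer there.

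### 1.1 Results

**Non-smooth loss, information limited oracle.** We locate the threshold up to constant factors.

**Theorem (informal).** *Let $d\ge C/\alpha^2$. There is an $\alpha$-accurate algorithm with $O(1/\alpha^2)$ queries and $O(d/\alpha)$ bits. Every $\alpha$-accurate algorithm with at most $cd/\alpha$ bits makes $\Omega(d)$ queries.*

In particular, a proxy with memory and $\Gamma$-bit replies needs only $O(1/\alpha^2+d/(\alpha\Gamma))$ rounds, each with at most one query. The least rate that preserves the unquantized running time is $\Gamma=\Theta(\alpha d)$.

The algorithm also works with stochastic gradients. In that setting, quantizers that see one gradient at a time need $\Omega(d/(\alpha^2\Gamma))$ rounds, even when chosen adaptively [MT20, ACMT21]. Memory thus saves a factor of $1/\alpha$ in communication.

**Smooth loss, information limited oracle.** The threshold becomes $\Theta(d\min\{1/\alpha,\sqrt{\beta/\alpha}\}+d\log(1/\alpha))$. For $\beta\le1/\alpha$, the $\Theta(d)$ bits per iteration of a quantized accelerated method cannot be amortized away, even with $d/25$ queries available.

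**Private oracle.** With a $\rho$-zCDP oracle and batches of size at most $\bar m$, minimizing one $\beta$-smooth loss with $\beta\le1/\alpha$ takes
$$\tilde\Theta\Big(\sqrt{\beta/\alpha}\,\big(\sqrt{d/\rho}+d/(\bar m\rho)\big)\Big)$$
gradient evaluations, among algorithms with at most $d/25$ distinct queries.

For non-smooth losses, merely estimating $\min_{\mathcal W}\mathcal L$ takes $\Omega(\min\{d,\sqrt{d/\rho}/\alpha\})$ evaluations. A general private algorithm can estimate it in time independent of $d$.

### 1.2 Techniques

Our lower bound uses a truncated random quadratic. We follow the residual left after minimizing over the span of the queries. A query makes progress to the extent that it correlates with this residual. When the Hessian is a Wishart matrix, progress $\Delta$ also adds fresh Gaussian noise to the residual, with variance exactly $\Delta/d$ per coordinate.

We measure the optimizer's uncertainty about the residual by its entropy power. Progress raises it, and only messages can offset this rise. It must stay bounded, because the residual does not grow. Hence each unit of progress costs $\Omega(d)$ bits.

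In our upper bound, the proxy runs an accelerated method whose exact iterates it keeps to itself. Each of $1/\alpha$ outer steps consists of $1/\alpha$ stochastic gradient steps on a Gaussian smoothing of the loss. The optimizer therefore only needs to query a Gaussian sample around the hidden iterate, with noise of norm about $\alpha$.

In a typical outer step the hidden iterate stays within about $\alpha^{3/2}$ of a point known to both parties. The signal-to-noise ratio is then $\alpha$, so an exact sample can be conveyed in $O(\alpha d)$ bits.

### 1.3 Related work

The proxy model and the limit on distinct queries come from [MN25]. Our proofs use none of their results. We could not verify their lemma on the "unpenalized subspace", whose projection leaves one direction of their $\mathrm{Span}(O)$ in place, so our comparisons refer to their statements.

The packing bound $\Omega(d\log(1/\alpha))$ goes back to Tsitsiklis and Luo [TL87]. Acceleration is known to tolerate compressed gradients [LKQR20], including a constant number of bits per coordinate [LKH22]. Our smooth upper bound is a constrained variant of this fact. The converses in [LKH22] concern methods whose iterates lie in the span of the quantized vectors.

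Basu, Kerger and Molinaro [BKM25] prove quadratic lower bounds for particular families of binary queries. Memory lower bounds [MSSV22, MNS26] limit what the optimizer stores, but show it every gradient.

A rate of $1/\alpha$ also governs the rounds of non-smooth distributed optimization [AS15, LLZ20]. Those algorithms take local steps at points that are never communicated, which our model forbids. Those lower bounds rely on no party seeing the whole gradient, which our proxy does.

We borrow several tools:

- Wishart matrices were used for gradient lower bounds by Braverman, Hazan, Simchowitz and Woodworth [BHSW20].
- Entropy power as a potential comes from the data-rate theorem of Nair and Evans [NE04].
- Our two-loop method is a form of gradient sliding [Lan16] with randomized smoothing [DBW12].
- Exact sampling with little communication is due to [HJMR10, LE18]. Using compression noise as smoothing noise was proposed in [HLLD24].

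## 2 Preliminaries

**Notation.** We write $\mathcal B(r)$ for the centered Euclidean ball of radius $r$, and $\|w\|_A=\sqrt{w^\top Aw}$. Logarithms are natural. For $\beta\in(0,\infty]$, put
$$K=\min\big\{BL/\alpha,\;B\sqrt{\beta/\alpha}\big\}.$$

**Information theory.** A channel is a randomized map. Its capacity is the supremum of the mutual information between its input and output, so a noiseless bit has capacity $\log2$.

Let $X$ be a square integrable random vector in an $n$-dimensional Euclidean space, with differential entropy $h(X)$. Its *entropy power* is
$$\mathsf P(X)=\frac{e^{2h(X)/n}}{2\pi e},$$
taken to be zero if $X$ has no density. We use three facts [CT06]. The second is the entropy power inequality, and the third is Jensen's inequality.

- **(P1)** $\mathsf P(X)\le\mathbb E\|X\|^2/n$.
- **(P2)** $\mathsf P(X+Z)\ge\mathsf P(X)+s$ for independent $Z\sim\mathcal N(0,sI_n)$.
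- **(P3)** $\mathbb E_y\,\mathsf P(X\mid Y=y)\ge e^{2h(X\mid Y)/n}/(2\pi e)$.

**Differential privacy.** A mechanism is $\rho$-zCDP if its output laws on inputs differing in one entry have Rényi divergence at most $\rho\lambda$ at every order $\lambda>1$. On inputs differing in $M$ entries, the KL divergence is then at most $\rho M^2$. Adding $\mathcal N(0,\frac{S^2}{2\rho}I)$ to a statistic of Euclidean sensitivity $S$ is $\rho$-zCDP [BS16].

**First order optimization.** An instance consists of a known compact convex set $\mathcal W\subseteq\mathcal B(B)$ and an unknown convex, $L$-Lipschitz, $\beta$-smooth loss $\mathcal L:\mathbb R^d\to\mathbb R$. The case $\beta=\infty$ imposes no smoothness. The true oracle returns the value and a subgradient at any point of $\mathbb R^d$.

> **Algorithm 1: Interaction between an optimizer and a proxy oracle.**
>
> The parties share a random seed. In round $t=1,2,\dots$:
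> 1. Using the seed and $Y_1,\dots,Y_{t-1}$, the optimizer either stops with an output, or selects $M_t\ge0$ query points and a channel of capacity $\Gamma_t\in[0,\infty]$.
> 2. The proxy receives the true oracle's answers at these points.
> 3. The proxy computes a channel input from its own coins and everything it has seen.
> 4. Both parties observe the channel output $Y_t$.

**Cost characterization.** An algorithm is an optimizer together with a proxy, and halts almost surely on every instance. Its *running time* is $\mathbb E\sum_tM_t$ and its *communication* is $\mathbb E\sum_t\Gamma_t$, each maximized over instances. A prefix-free message can be sent one bit at a time using empty batches. We write $\bar T$ for the number of distinct query points.

An algorithm is *$\alpha$-accurate* if, on every instance, it outputs $W\in\mathcal W$ with $\mathbb E\mathcal L(W)-\min_{\mathcal W}\mathcal L\le\alpha$. It is an *$\alpha$-accurate value estimator* if it outputs a number $\hat v$ with $\mathbb E|\hat v-\min_{\mathcal W}\mathcal L|\le\alpha$.

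## 3 Lower bound for information limited oracles

Our main lower bound holds even when no message is charged more than $d$.

**Theorem 1.** *There is a universal constant $C_1$ such that the following holds whenever $K\ge C_1$ and $d\ge C_1K$. Consider an $\alpha$-accurate algorithm, or an $\alpha$-accurate value estimator, with $\mathbb E\bar T\le d/25$ on every instance. Then on some instance,*
$$\mathbb E\sum_t\min\{\Gamma_t,d\}=\Omega(dK).$$

Because of the cap, the bound survives if the proxy may reveal everything it knows in a final free message. The communication is spent on guiding the queries. The next theorem gives matching algorithms.

**Theorem 2.** *Let $0<\alpha\le BL$. There are $\alpha$-accurate algorithms that use only noiseless bits and have the following costs.*

1. *For any $\beta$: $O(B^2L^2/\alpha^2)$ queries and $O(dBL/\alpha+B^2L^2/\alpha^2)$ expected bits. This also holds if the true oracle returns unbiased stochastic subgradients of norm at most $L$.*
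2. *For $\beta<\infty$: $O(1+B\sqrt{\beta/\alpha})$ queries and $O(dB\sqrt{\beta/\alpha}+d\log(3BL/\alpha))$ bits.*

Combining both theorems with the packing bound (Lemma 7) determines the threshold. When $K<C_1$, the packing bound alone supplies the lower bound.

**Corollary 1.** *Let $C_2$ be a sufficiently large constant, and suppose $BL/\alpha\ge C_2$ and $d\ge C_2(BL/\alpha)^2$. Among $\alpha$-accurate algorithms with $\mathbb E\bar T\le d/25$, the least communication is*
$$\Theta\big(dK+d\log(BL/\alpha)\big).$$
*It is attained with $O(B^2L^2/\alpha^2)$ queries.*

**Remark.** Some limit on queries is necessary. The optimizer could query an entire net and receive the index of the best point in $O(d\log(BL/\alpha))$ bits. On the hard instance below, $d+1$ queries already reveal the loss to the proxy. We do not determine how far the running time rises beyond $\Omega(d)$ below the threshold.

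### 3.1 Proof of Theorem 1

**Hard problem instance.** Let $k=c_0K$ for a small universal constant $c_0$ fixed below, and let $m=\lceil d/k\rceil$. Taking $C_1$ large makes $k$ and $m$ exceed any required constant and ensures $m\le d/2$.

Let $G\in\mathbb R^{(d+m)\times d}$ have independent standard Gaussian entries. Put $A=G^\top G/d$, and independently draw $X\sim\mathcal N(0,I_d/d)$. Set
$$\gamma=\frac1{15k^{3/2}},\qquad \eta=\gamma^2k=\frac1{225k^2},\qquad \phi(s)=\max_{0\le\lambda\le1/k}\Big\{\lambda s-\frac{\lambda^2}2\Big\}.$$
The constraint set is $\mathcal B(1)$, and the loss is
$$f_0(w)=\phi(\|w\|_A)-\gamma\langle X,w\rangle .$$

Let $\mathcal E$ be the event
$$\|A\|\le9,\qquad\|X\|\le2,\qquad X^\top A^{-1}X\ge k/2,\qquad\|A^{-1}X\|\le15k^{3/2}.$$
Each condition fails with probability at most $0.01$. The first two are standard Gaussian norm bounds. For the third, Lemma 5(b) shows that $X^\top A^{-1}X$ is distributed as $d\|X\|^2/\chi^2_{m+1}$, which concentrates around $k$. For the fourth, Lemma 5(b) gives
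$$\mathbb E\|A^{-1}X\|^2=\frac{d^2(d+m-1)}{m(m-1)(m-3)}\le2k^3,$$
and Markov's inequality applies. Thus $\Pr[\mathcal E]\ge0.96$.

The Huber function $v\mapsto\phi(\|v\|)$ is convex, $(1/k)$-Lipschitz and $1$-smooth. On $\mathcal E$, therefore, $f_0$ is convex, $(4/k)$-Lipschitz and $9$-smooth. Moreover, $\gamma A^{-1}X$ is feasible and $\phi(s)\le s^2/2$, so
$$\min_{\mathcal B(1)}f_0\le-\tfrac12\gamma^2X^\top A^{-1}X\le-\eta/4.\tag{1}$$

For value estimation we need a second loss. Define $\psi$ by $\psi(0)=0$ and by letting $\psi'$ equal $0$ below $-\eta/8$, equal $1$ above $-\eta/16$, and be linear in between. Put $f_1=\psi\circ f_0$. Then $f_1\ge-\eta/8$, and the two losses have the same value and gradient wherever $f_0\ge-\eta/16$. On $\mathcal E$, the loss $f_1$ is convex and $(4/k)$-Lipschitz, with smoothness at most $9+(16/\eta)(4/k)^2=O(1)$.

Let $\alpha_0=\eta/400$. On $\mathcal E$, the losses $w\mapsto(\alpha/\alpha_0)f_i(w/B)$ are $O(\alpha k/B)$-Lipschitz and $O(\alpha k^2/B^2)$-smooth. For small $c_0$ they are valid instances on $\mathcal B(B)$. After rescaling, we may assume that the algorithm has accuracy $\alpha_0$ on $f_0$ and $f_1$ whenever $\mathcal E$ holds.

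We run it on $f_0$ for every $(A,X)$. If the proxy's behavior is unspecified outside $\mathcal E$, it supplies an arbitrary fixed channel input.

**Proof notation.** Treat an output point as one last query. Process each batch one point at a time, skipping points in the span of earlier queries. Gram–Schmidt gives orthonormal vectors $q_1,q_2,\dots$, with spans $Q_j=\mathrm{Span}(q_1,\dots,q_j)$. The run is now a sequence of *query steps* and *message steps*.

Starting from $A_0=A$, $X_0=X$ and $\tau_0=0$, define
$$a_j=q_j^\top A_{j-1}q_j,\qquad c_j=\langle q_j,X_{j-1}\rangle,\qquad p_j=A_{j-1}q_j,$$
$$A_j=A_{j-1}-\frac{p_jp_j^\top}{a_j},\qquad X_j=X_{j-1}-\frac{c_j}{a_j}p_j,\qquad\tau_j=\tau_{j-1}+\frac{c_j^2}{a_j}.$$
This is Gaussian elimination. By induction, $A_j$ is positive semidefinite with kernel $Q_j$, and $X_j\perp Q_j$. We call $X_j$ the *residual* and $\tau_j$ the *progress*.

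**Bounding progress needed.** Any accurate algorithm must make progress of order $k$.

**Lemma 1.** *For every $(A,X)\in\mathcal E$, the run on $f_0$ reaches $\tau_j>k/8$ with probability at least $0.9$.*

*Proof.* For $w\in Q_j$, unrolling the recursions gives
$$\|w\|_A^2=\sum_{i\le j}\frac{\langle p_i,w\rangle^2}{a_i},\qquad\langle X,w\rangle=\sum_{i\le j}\frac{c_i\langle p_i,w\rangle}{a_i}.$$
By Cauchy–Schwarz, $\langle X,w\rangle\le\sqrt{\tau_j}\,\|w\|_A$. If $\tau_j\le k/8$, we may take $\lambda=\gamma\sqrt{\tau_j}$ in the definition of $\phi$. This yields
$$f_0(w)\ge-\gamma^2\tau_j/2\ge-\eta/16\qquad\text{for all }w\in Q_j.$$
It suffices to show that, with probability at least $0.9$, some query has $f_0<-\eta/16$.

For an optimizer, Markov's inequality bounds the excess risk of the output by $10\alpha_0=\eta/40$ with probability at least $0.9$. By (1), the output is then such a query.

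For a value estimator, run it on $f_0$ and $f_1$ with the same randomness. With probability at least $0.9$, both estimates have error at most $20\alpha_0=\eta/20$. The two minima differ by at least $\eta/8$, so the estimates then differ. This can happen only if the run on $f_0$ queries a point with $f_0<-\eta/16$. ∎

**Bounding progress obtained.** The next lemma does not condition on $\mathcal E$.

**Lemma 2.** *Suppose that a run always has at most $d/2$ query steps and always satisfies $\sum_t\min\{\Gamma_t,d\}\le\Lambda$. Then*
$$\Pr[\text{the run reaches }\tau_j>k/8]\le\frac1{10}+\frac8k\Big(8+\frac{320\Lambda}d\Big).$$

*Proof.* Consider a moment at which $j$ query steps have occurred, and let $n=d-j\ge d/2$. We use two nested histories.

- $\mathcal H$ contains the seed, the messages so far, and the scalars $(a_i,c_i)_{i\le j}$. It determines the type of the next step and its query direction or channel.
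- $\mathcal G$ additionally contains $X$, the vectors $p_1,\dots,p_j$, and the proxy's coins. It determines $X_j$ and $A-A_j$. Since $Aw=(A-A_j)w$ on $Q_j$, it determines everything the proxy has seen.

Given $\mathcal G$, the matrix $dA_j$ is Wishart on $Q_j^\perp$ with $n+m$ degrees of freedom. This is true initially. A message step preserves it, because the message depends only on $\mathcal G$ and fresh channel noise. A query step preserves it by Lemma 5(a).

Define
$$V=\mathbb E[\|X_j\|^2\mid\mathcal H],$$
and let $P$ be the entropy power, within $Q_j^\perp$, of the conditional law of $X_j$ given $\mathcal H$. By (P1), $P\le2V/d$. Primes will denote values after one more step.

*Message step.* Given $\mathcal H$, data processing gives $I(X_j;Y_t)\le\Gamma_t$. By (P3),
$$\mathbb E[P'\mid\mathcal H]\ge Pe^{-2\Gamma_t/n}\ge P-\frac{4P}d\min\{\Gamma_t,d\}.\tag{2}$$
Also $\mathbb E[V'\mid\mathcal H]=V$.

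*Query step.* Abbreviate $q=q_{j+1}$, $a=a_{j+1}$ and $c=c_{j+1}$, and write $X_j=cq+X_\perp$. By Lemma 5(a), $p_{j+1}=aq+\sqrt{a/d}\,g$. Given $\mathcal G$, the variables $da\sim\chi^2_{n+m}$ and $g\sim\mathcal N(0,I_{Q_{j+1}^\perp})$ are independent. Hence
$$X_{j+1}=X_\perp-\frac c{\sqrt{da}}\,g .\tag{3}$$
The noise in (3) has variance $(\tau'-\tau)/d$ per coordinate. With $s=\mathbb E[c^2\mid\mathcal H]$, the identity $\mathbb E[1/\chi^2_r]=1/(r-2)$ gives
$$\frac{\mathbb E[\tau'-\tau\mid\mathcal H]}d=\frac s{n+m-2}\ge\frac s{2(n-1)},\tag{4}$$
where we used $m\le n$. It also gives
$$\mathbb E[V'\mid\mathcal H]=V-s+\frac{(n-1)s}{n+m-2}\le V .$$

We next bound the entropy power lost by revealing $c$ and deleting that coordinate. Condition on $\mathcal H$ and suppose $P>0$. The chain rule and (P1) imply
$$h(X_\perp\mid c)=h(X_j)-h(c)\ge\tfrac n2\log(2\pi eP)-\tfrac12\log(2\pi es).$$
Apply (P3) in dimension $n-1$, followed by $e^{-x}\ge1-x$ and $\log y\le y/e$. We obtain
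$$\mathbb E_c\,\mathsf P(X_\perp\mid c)\ge P\exp\Big(-\frac{\log(s/P)}{n-1}\Big)\ge P-\frac s{e(n-1)}.$$
The final bound is trivial when $P=0$.

Revealing $a$ does not change the conditional law of $X_\perp$. We may therefore apply (P2) to (3) and then use (4):
$$\mathbb E[P'\mid\mathcal H]\ge P+\Big(1-\frac2e\Big)\frac{\mathbb E[\tau'-\tau\mid\mathcal H]}d\ge P+\frac{\mathbb E[\tau'-\tau\mid\mathcal H]}{4d}.\tag{5}$$

*Summing over steps.* We have shown that $V$ is a nonnegative supermartingale, and it starts at $1$. Freeze the run as soon as $V>10$. By the maximal inequality, this happens with probability at most $1/10$.

Before freezing, $P\le20/d$. Summing (2) and (5) over any fixed number of steps of the frozen run gives
$$\frac{\mathbb E\tau}{4d}-\frac{80\Lambda}{d^2}\le\mathbb EP\le\frac{2\,\mathbb EV}d\le\frac2d .$$
By monotone convergence, the final progress of the frozen run has expectation at most $8+320\Lambda/d$. Markov's inequality completes the proof. ∎

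**Completing the proof of Theorem 1.** Let $\mathsf C$ be the supremum of $\mathbb E\sum_t\min\{\Gamma_t,d\}$ over instances, which we may assume is finite. Stop the run just before it would exceed either $d/2$ query steps or $\Lambda=10\mathsf C$. The optimizer can make both decisions from its own view.

For $(A,X)\in\mathcal E$, each limit is exceeded with probability at most $0.1$, by Markov's inequality. Here we use that there are at most $\bar T+1$ query steps. By Lemma 1, the stopped run reaches $\tau_j>k/8$ with probability at least $0.96\cdot0.7>0.6$. Lemma 2 now gives
$$k/16\le8+3200\,\mathsf C/d.$$
Hence $\mathsf C=\Omega(dk)=\Omega(dK)$. ∎

## 4 Optimization at the communication threshold

We prove Theorem 2. By rescaling, assume $B=L=1$. It suffices to achieve excess risk $O(\alpha)$, since we can then divide $\alpha$ by a constant.

Both parts use the following outer loop. Variables with hats are known to both parties, and the other iterates are held by the proxy.

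> **Algorithm 2: Acceleration inside the proxy.**
>
> Fix $x_0=z_0=\hat x_0=\hat z_0\in\mathcal W$. For $i=1,\dots,N$, with $\theta_i=2/(i+1)$:
> 1. Set $y_i=(1-\theta_i)x_{i-1}+\theta_iz_{i-1}$ and $\hat y_i=(1-\theta_i)\hat x_{i-1}+\theta_i\hat z_{i-1}$.
> 2. Run a *block*, specified below, which gives the proxy $x_i,v_i\in\mathcal W$.
> 3. Set $z_i=z_{i-1}+(v_i-y_i)/\theta_i$.
> 4. Using Lemma 6(a), send $x_i-\hat y_i$ to accuracy $\theta_i/\sqrt N$ and $z_i-\hat z_{i-1}$ to accuracy $1/\sqrt N$. Add the results to $\hat y_i$ and $\hat z_{i-1}$ to form $\hat x_i$ and $\hat z_i$.
>
> Finally, send the point nearest to $x_N$ in a fixed $\alpha$-net of $\mathcal W$. The optimizer outputs it.

The last message costs $O(d\log(3/\alpha))$ bits and adds at most $\alpha$ to the risk. Since $(1-\theta_i)\theta_{i-1}\le\theta_i$, line 4 ensures
$$\|y_i-\hat y_i\|\le2\theta_i/\sqrt N.\tag{6}$$

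**Bounding error and movement.** The usual potential for acceleration also controls how far each block moves. This is what limits the communication.

**Lemma 3.** *Let $F_1\ge F_2\ge\dots\ge F_N\ge\mathcal L$ be convex, with $F_i\le\mathcal L+e_i$. Let $\mu>0$ and $\delta_i\ge0$. Suppose there are random variables $\Delta_i\ge\|x_i-y_i\|^2+\|v_i-x_i\|^2$ such that, conditionally on the run before block $i$, every $u\in\mathcal W$ satisfies*
$$\mathbb E\Big[F_i(x_i)+\mu\|u-v_i\|^2+\frac\mu2\Delta_i\Big]\le F_i(u)+\mu\|u-y_i\|^2+\mu\delta_i.\tag{7}$$
*Put $R=4+\sum_{i\le N}(ie_i/\mu+i^2\delta_i)$. Then*
$$\mathbb E\mathcal L(x_N)-\min_{\mathcal W}\mathcal L\le\frac{4\mu R}{N^2},\qquad\sum_{i\le N}i^2\,\mathbb E\Delta_i\le8R,$$
*and line 4 uses $O(dNR)$ expected bits in total.*

*Proof.* Let $w^*$ be a minimizer. Put $\varepsilon_i=F_i(x_i)-\mathcal L(w^*)\ge0$ and $\varepsilon_0=0$. For $u=(1-\theta_i)x_{i-1}+\theta_iw^*$, we have
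$$u-y_i=\theta_i(w^*-z_{i-1}),\qquad u-v_i=\theta_i(w^*-z_i),$$
$$F_i(u)-\mathcal L(w^*)\le(1-\theta_i)\varepsilon_{i-1}+\theta_ie_i.$$
Substitute into (7) and divide by $\mu\theta_i^2$. Since $\theta_1=1$ and $(1-\theta_i)/\theta_i^2\le1/\theta_{i-1}^2$, the inequalities telescope:
$$\frac{\mathbb E\varepsilon_N}{\mu\theta_N^2}+\sum_i\frac{\mathbb E\Delta_i}{2\theta_i^2}\le\|w^*-z_0\|^2+\sum_i\Big(\frac{e_i}{\mu\theta_i}+\frac{\delta_i}{\theta_i^2}\Big)\le R.$$
The first two claims follow from $i/2\le1/\theta_i\le i$.

For the last claim, (6) and line 3 give
$$\|x_i-\hat y_i\|\le\sqrt{\Delta_i}+\frac{2\theta_i}{\sqrt N},\qquad\|z_i-\hat z_{i-1}\|\le\frac{\sqrt{2\Delta_i}}{\theta_i}+\frac1{\sqrt N}.$$
By Lemma 6(a), each of the two messages has $O(d+dNi^2\Delta_i)$ bits. Summing over $i$ proves the claim. ∎

**The non-smooth block.** Let $N=\lceil1/\alpha\rceil$ and $\sigma_i=1/(i\sqrt d)$. Define $F_i(w)=\mathbb E\mathcal L(w+\sigma_iZ)$ for $Z\sim\mathcal N(0,I_d)$. These functions are convex and $1$-Lipschitz. They decrease in $i$ by Jensen's inequality, and $\mathcal L\le F_i\le\mathcal L+1/i$.

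> **Algorithm 3: Block $i$ for non-smooth losses.**
>
> Set $w_0=y_i$. For $s=0,\dots,N-1$:
> 1. Apply Lemma 6(b) to $w_s-\hat y_i$ and add $\hat y_i$. Both parties obtain a point $r_s\sim\mathcal N(w_s,\sigma_i^2I_d)$.
> 2. The optimizer queries $r_s$, and the proxy receives a subgradient $g_s$.
> 3. The proxy sets
> $$w_{s+1}=\arg\min_{w\in\mathcal W}\Big\{\langle g_s,w\rangle+\frac N2\|w-w_0\|^2+\frac{N^2}2\|w-w_s\|^2\Big\}.$$
>
> Return $x_i=\frac1N\sum_{s=1}^Nw_s$ and $v_i=(x_i+w_N)/2$.

**Lemma 4.** *Algorithm 3 satisfies the hypotheses of Lemma 3 with $\mu=N$, $e_i=1/i$, $\delta_i=2/N^3$ and*
$$\Delta_i=\frac1N\sum_{s=1}^N\|w_s-w_0\|^2+\|v_i-x_i\|^2.$$

*Proof.* The required lower bound on $\Delta_i$ is Jensen's inequality.

The objective in line 3 is $(N+N^2)$-strongly convex. With $t_s=\|w_{s+1}-w_s\|$, optimality of $w_{s+1}$ gives
$$\langle g_s,w_{s+1}-u\rangle+\frac N2\|w_{s+1}-w_0\|^2+\frac{N^2}2t_s^2+\frac{N+N^2}2\|u-w_{s+1}\|^2\le\frac N2\|u-w_0\|^2+\frac{N^2}2\|u-w_s\|^2.$$

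Each sample uses a fresh part of the seed and has exactly the stated law. Thus $g_s$ has conditional mean $\nabla F_i(w_s)$, and $\|g_s\|\le1$. Both facts remain true for stochastic subgradients. By convexity and Lipschitzness,
$$\mathbb E[F_i(w_{s+1})-F_i(u)]\le\mathbb E[\langle g_s,w_s-u\rangle+t_s]\le\mathbb E[\langle g_s,w_{s+1}-u\rangle+2t_s].$$

Combine the two displays, use $2t_s-N^2t_s^2/2\le2/N^2$, and average over $s$. After telescoping and applying Jensen's inequality, we obtain
$$\mathbb E\Big[F_i(x_i)+\frac12\sum_{s=1}^N\|w_s-w_0\|^2+\frac N2\big(\|u-x_i\|^2+\|u-w_N\|^2\big)\Big]\le F_i(u)+N\|u-w_0\|^2+\frac2{N^2}.$$
Finally, $\|u-x_i\|^2+\|u-w_N\|^2=2\|u-v_i\|^2+2\|v_i-x_i\|^2$, which gives (7). ∎

**Completing the proof of Theorem 2.** For part 1, Lemmas 3 and 4 give $R\le7$, so $x_N$ has expected excess risk at most $28/N$. The algorithm makes $N^2$ queries. By Lemma 6(b) and (6), the expected number of bits used for the samples in block $i$ is
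$$O\Big(\sum_{s=0}^{N-1}\big(1+di^2\,\mathbb E\|w_s-\hat y_i\|^2\big)\Big)=O\big(N+d+dNi^2\,\mathbb E\Delta_i\big).$$
By Lemma 3, these costs sum to $O(N^2+dN)$. All other messages cost $O(dN)$ bits. This proves part 1.

For part 2, let $N=\lceil\sqrt{\beta/\alpha}\rceil$, $\mu=2\beta$ and $F_i=\mathcal L$. The block makes the single query $\hat y_i$, and treats $g=\nabla\mathcal L(\hat y_i)$ as an inexact gradient at $y_i$, as in [DGN14]. It returns
$$x_i=v_i=\arg\min_{w\in\mathcal W}\{\langle g,w\rangle+\mu\|w-y_i\|^2\}.$$
Optimality gives
$$\langle g,x_i-u\rangle+\mu\|x_i-y_i\|^2+\mu\|u-x_i\|^2\le\mu\|u-y_i\|^2.$$
Smoothness and convexity at $\hat y_i$ give
$$\mathcal L(x_i)-\mathcal L(u)\le\langle g,x_i-u\rangle+\beta\|x_i-y_i\|^2+\beta\|y_i-\hat y_i\|^2 .$$
Together with (6), these yield (7) with $\Delta_i=\|x_i-y_i\|^2$ and $\delta_i=8/(i^2N)$. Hence $R\le12$, and Lemma 3 proves part 2. ∎

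**Remark.** The non-smooth algorithm sends $O(N^2)$ messages. Splitting each into $\Gamma$-bit packets gives the round bound $O(1/\alpha^2+d/(\alpha\Gamma))$ stated in the introduction. Between messages, the proxy keeps a constant number of vectors. We make no claim about the arithmetic cost of exact sampling.

## 5 Optimization and value estimation with private oracles

Following [MN25], a proxy is a *$\rho$-private oracle* if each reply is a $\rho$-zCDP mechanism applied to the answers in the current batch. The mechanism may depend on the optimizer's view, and a batch may repeat a query.

**Theorem 3.** *Under the hypotheses of Theorem 1, an algorithm with a $\rho$-private oracle and $M_t\le\bar m$ has running time*
$$\Omega\Big(K\Big(\sqrt{\frac d\rho}+\frac d{\bar m\rho}\Big)\Big).$$
*Suppose also that $\beta\le L^2/\alpha$, $\rho\le1$ and $d\ge CBL/\alpha$ for a large constant $C$. Then, for a single loss, an $\alpha$-accurate algorithm with $O(K)$ distinct queries matches this bound within a factor $O(\log(BL/\alpha))$.*

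*Proof.* The output laws for any two inputs in round $t$ have KL divergence at most $\rho M_t^2$. By convexity of KL divergence, $\Gamma_t\le\rho M_t^2$. Therefore
$$\min\{\Gamma_t,d\}\le M_t\min\{\sqrt{\rho d},\,\rho\bar m\},$$
and Theorem 1 gives the lower bound.

For the upper bound, take $B=L=1$. We estimate each gradient $g$ by repeatedly shrinking a ball around it, as in [BDKU20]. Suppose $\|g-\hat g\|\le r$ for a known $\hat g$, starting from $\hat g=0$ and $r=1$.

The optimizer submits $M=\min\{\bar m,\lceil\sqrt{d/\rho}\rceil\}$ copies of the query. The proxy projects each gradient onto $\hat g+\mathcal B(r)$, averages, and adds $\mathcal N(0,\frac{2r^2}{\rho M^2}I_d)$. This reply is $\rho$-zCDP. The average of $\lceil32d/(\rho M^2)\rceil$ such replies is within $r/2$ of $g$, except with probability $e^{-d/2}$. One halving thus costs $O(\sqrt{d/\rho}+d/(\bar m\rho))$ evaluations.

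With $N=\lceil K\rceil$, a total of $O(\log(1/\alpha))$ halvings gives error at most $\alpha/N$. The optimizer now runs the smooth version of Algorithm 2 itself. If all halvings succeed, the gradient errors add at most $2\alpha/N$ to the right side of (7). The proof of Lemma 3 then applies pathwise, with $R\le12+\alpha N^2/\beta=O(1)$, and gives excess risk $O(\alpha)$. The probability that any halving fails is $O(N\log(1/\alpha)e^{-d/2})=O(\alpha)$. ∎

The lower bound extends to empirical losses $\mathcal L=\frac1n\sum_i\ell_i$ by making all $\ell_i$ equal. Since it covers value estimation, it separates private oracles from algorithms whose output alone must be private.

**Corollary 2.** *Let $\epsilon\le1$, $BL/\alpha\ge C_1$, $d\ge C_1BL/\alpha$ and $n=\lceil4BL/(\alpha\epsilon)\rceil$. Consider $\alpha$-accurate value estimation on $\mathcal B(B)$ for the average of $n$ convex $L$-Lipschitz losses with $\ell_i(0)=0$.*

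1. *There is an $\epsilon$-differentially private estimator with running time $O(n^3)$, for every $d$.*
2. *Every estimator using a $\rho$-private oracle has running time $\Omega(\min\{d,\frac{BL}\alpha\sqrt{d/\rho}\})$.*

*Proof.* Replacing one loss changes the optimal value by at most $2BL/n$. The deterministic subgradient method overestimates that value by at most $BL/n$ after $O(n^2)$ full gradients. Its estimate therefore has sensitivity at most $3BL/n$. Adding Laplace noise of scale $3BL/(n\epsilon)$ proves part 1.

For part 2, note that the hard losses satisfy $f_0(0)=f_1(0)=0$. Either $\mathbb E\bar T>d/25$ on one of them, or the proof of Theorem 3 applies with $\beta=\bar m=\infty$. ∎

## A Supplementary lemmas

The facts in this appendix are known. A matrix is Wishart on $\mathbb R^n$ with $D$ degrees of freedom if it has the law of $G^\top G$, for a standard Gaussian $G\in\mathbb R^{D\times n}$.

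**Lemma 5.** *Let $S$ be Wishart on $\mathbb R^n$ with $D=n+m$ degrees of freedom, where $m\ge4$. Let $q$ be a fixed unit vector.*

*(a) The variables $a=q^\top Sq$, $g=(Sq-aq)/\sqrt a$ and $S-Sqq^\top S/a$ are independent. They are, respectively, $\chi^2_D$, standard Gaussian on $q^\perp$, and Wishart on $q^\perp$ with $D-1$ degrees of freedom.*

*(b) We have $1/(q^\top S^{-1}q)\sim\chi^2_{m+1}$ and $\mathbb ES^{-2}=\frac{D-1}{m(m-1)(m-3)}I_n$.*

*Proof.* For (a), rotate $q$ to the first coordinate and write $G=[u,G']$. The three variables are $\|u\|^2$, $G'^\top u/\|u\|$ and $G'^\top(I-uu^\top/\|u\|^2)G'$. Given $u$, the last two are independent and have the stated laws, by rotation invariance. For (b), see [Mui82, Section 3.2] and [vR88]. ∎

**Lemma 6.** *Suppose the proxy holds $v\in\mathbb R^d$, and both parties know $\delta,\sigma>0$. A prefix-free message can convey*

*(a) a vector within distance $\delta$ of $v$, using $O(d+d\|v\|^2/\delta^2)$ bits;*

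*(b) an exact sample from $\mathcal N(v,\sigma^2I_d)$, using fresh shared randomness and $O(1+\|v\|^2/\sigma^2)$ expected bits.*

*Proof.* For (a), round each coordinate to a multiple of $\delta/\sqrt d$ and send the signed integers in unary. The length is $O(d+\sqrt d\,\|v\|_1/\delta)=O(d+d\|v\|/\delta)$, which implies the claim.

For (b), we use the Poisson functional representation [LE18]. Given distributions $P\ll Q$ and independent samples $Z_1,Z_2,\dots$ from $Q$, it selects an index $J$ such that $Z_J\sim P$ and $\mathbb E\log J\le\mathrm{KL}(P\|Q)+O(1)$. Take $Q=\mathcal N(0,\sigma^2I_d)$ and $P=\mathcal N(v,\sigma^2I_d)$, whose divergence is $\|v\|^2/(2\sigma^2)$. Draw all randomness from the seed, and send $J$ with a prefix-free code of length at most $2\log_2J+1$. ∎

**Lemma 7.** *For $\alpha\le BL/4$ and every $\beta$, an $\alpha$-accurate algorithm has communication at least $\frac{d-1}4\log\frac{BL}{4\alpha}-\log2$.*

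*Proof.* Take $\mathcal L(w)=-L\langle U,w\rangle$ on $\mathcal B(B)$, with $U$ uniform on the unit sphere. By Markov's inequality, $\langle U,W/B\rangle\ge1-2\alpha/(BL)$ with probability at least $1/2$. If $U$ and $W$ were independent, the spherical cap bound would make this probability at most $(4\alpha/(BL))^{(d-1)/2}$.

Data processing for the indicator of this event gives the stated lower bound on $I(U;W)$. The chain rule gives $I(U;W)\le\mathbb E\sum_t\Gamma_t$. ∎
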